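# Speeding up Minimax Planning in Lipschitz Domains, and Its Limits under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable-resolution methods such as the parti-game algorithm try to make planning in continuous domains cheaper than it is on a uniform grid. We determine how much any method can gain in the worst case when the dynamics are nondeterministic. The task is to approximate, to within $\varepsilon$, the minimax cost of a $d$-dimensional domain with bounded Lipschitz dynamics, Lipschitz costs and a fixed horizon. Time $\varepsilon^{-\alpha d}$ suffices, up to polynomial factors whose degrees do not depend on $d$. Here $\alpha=2$ in general, $\alpha=3/2$ if the inputs enter the dynamics additively, and $\alpha=4/3$ if the numbers of actions and disturbances are constants independent of $d$. The first bound is classical, and the last uses a new algorithm. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), none of the three coefficients can be lowered by any fixed amount once $d$ is large enough.

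## 1 Introduction

The parti-game algorithm [1] plans in a continuous domain by running minimax searches on a discretization that it refines only where necessary. Likhachev and Koenig [2] found that these searches account for most of its run time. They made the searches incremental and heuristic, in the hope that the method would then scale to larger domains. Other variable-resolution methods [3] have the same aim. This paper asks how far such a program can go: what is the least time that any algorithm needs for minimax planning in a continuous domain?

Two bounds frame the question. Samples of the dynamics at about $\varepsilon^{-d}$ points determine the minimax cost to within $\varepsilon$. The classical error bound for grid methods [4], however, calls for cells of width $\varepsilon^2$, and thus for about $\varepsilon^{-2d}$ cells. It is natural to suspect that a better discretization or a better search could close this quadratic gap.

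We show that under SETH [5] it cannot be closed. In high dimensions, the coefficient $2$ of the uniform grid is optimal among all algorithms. We also find the optimal coefficients for two natural subclasses. Additive inputs give $3/2$, and a constant number of actions and disturbances gives $4/3$. To our knowledge, the three lower bounds and the algorithm for $4/3$ are new. All results concern the worst case over Lipschitz domains with a fixed horizon, and the hard domains contain actual disturbances.

## 2 Continuous Minimax Domains

A *domain* consists of a finite set $A$ of actions, a finite set $B$ of disturbances, dynamics $f:\mathbb R^d\times A\times B\to\mathbb R^d$, and functions $q,o:\mathbb R^d\to\mathbb R$. We assume that $\|f\|\le1$ and that $f$, $q$ and $o$ are 1-Lipschitz in the position. Norms are Euclidean unless marked otherwise.

The agent starts at the origin and moves according to $\dot x=f(x,a,b)$ during the time interval $[0,1]$. A *plan* repeatedly chooses an action and a positive holding time, based on the past, and makes finitely many choices on every run. Nature sees the current action and chooses the disturbance as a measurable function of time. The cost of a run is

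$$\max\Big(q(x(1)),\ \max_{t}o(x(t))\Big).$$

For example, let $q$ be the signed distance to the goal region and $o$ the signed depth inside the obstacles. A cost of at most $-\varepsilon$ then means that the agent arrives with clearance $\varepsilon$.

The *minimax cost* $V$ is the infimum over plans of the worst-case cost. The *planning problem* is to output a number within $\varepsilon$ of $V$. Without obstacles, this amounts to evaluating the solution of a Hamilton–Jacobi–Isaacs equation at one point [6].

We distinguish three classes of domains.

* A *general* domain has no further structure. Its size is $M=|A||B|$.
* In a *separable* domain, actions and disturbances are tuples of $L$ independently chosen inputs, and
$$f(x,a,b)=\sum_{i=1}^L F_i(x,a_i)+\sum_{i=1}^L F'_i(x,b_i).$$
Each term is bounded by 1, is 1-Lipschitz, and can be evaluated on its own. The size $M$ is the sum, over all inputs, of their numbers of values. The number $L$ is a constant that may depend on $d$.
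* In a *few-action* domain, $M=|A||B|$ is a constant that depends on neither $d$ nor $\varepsilon$.

We count operations on words of $O(\log(M/\varepsilon))$ bits. Evaluating one of the given functions to word precision takes one step. Hidden constants may depend on $d$ and $L$, and also on $M$ for few-action domains.

## 3 Minimax Search with Guides

Our algorithms solve a finite stochastic game and let the agent track a position in that game. Tracking a guide is due to Krasovskii and Subbotin [7]. Unbiased random rounding underlies Markov chain approximations [8], and the two ideas are combined in [9].

### 3.1 Notation

It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon$ is the cube of an integer. We write $V(t,x)$ for the minimax cost from position $x$ at time $t$.

The random point $\mathrm{Round}_h(x)$ rounds each coordinate of $x$ independently to one of the two adjacent multiples of $h$, so that its mean is $x$. It takes at most $2^d$ values. For every $e\in h\mathbb Z^d$,

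$$\mathbb E\|\mathrm{Round}_h(x)-x\|^2\le\min\big(dh^2,\ h\|x-e\|_1\big).\tag{1}$$

### 3.2 Guides and Their Values

Let $\tau=\varepsilon^2$ and $N=1/\tau$. A *guide* has finite sets of states $S_0,\dots,S_N$, and each state $s$ has a position $y(s)\in\mathbb R^d$. The only state in $S_0$ is $s_0$, with $y(s_0)=0$. Each $s\in S_j$ and each pair $(a,b)$ determine a random successor $s'\in S_{j+1}$. We require the displacement $\Delta=y(s')-y(s)$ to satisfy

$$\|\mathbb E\Delta-\tau f(y(s),a,b)\|=O(\tau\varepsilon),\qquad \mathbb E\|\Delta\|^2\le v_j,\qquad \sum_jv_j=O(\varepsilon^2).\tag{2}$$

Figure 1 shows how a guide is solved and used, where $\lambda_j=(1+3\tau)^{N-j}/\varepsilon$.

```
procedure ComputeValues()
{01} for all s in S_N:  W_N(s) = max(o(y(s)), q(y(s)));
{02} for j = N-1, ..., 0 and all s in S_j
{03}     W_j(s) = max(o(y(s)), min_a max_b E W_{j+1}(s'));

procedure Execute()
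{04} s = s_0;  x = 0;
{05} for j = 0, ..., N-1
{06}     let a attain the minimum in {03};
{07}     let b maximize <x - y(s), f(y(s),a,b)>;
{08}     hold a for time τ and set x to the observed position;
{09}     replace s by its successor s' under (a,b) that minimizes
             W_{j+1}(s') + λ_{j+1} |x - y(s')|^2;
```

Figure 1: Planning with a guide

**Lemma 1** *For every guide, $|W_0(s_0)-V|=O(\varepsilon)$, and Execute() has worst-case cost at most $V+O(\varepsilon)$.*

*Proof.* Fix $s\in S_j$ and a position $x$. Put $w=x-y(s)$, and call $\langle w,f(y(s),a,b)\rangle$ the *score* of $(a,b)$. Suppose that the agent moves from $x$ to $x'$ in time $\tau$, and that every pair in effect during this time scores no more than the pair used by the guide. The Lipschitz condition and (2) give

$$\langle w,\,x'-x-\mathbb E\Delta\rangle\le\tau\|w\|\big(\|w\|+O(\varepsilon)\big).$$

Expanding the square therefore gives

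$$\mathbb E\|x'-y(s')\|^2\le(1+3\tau)\|w\|^2+e_j,\qquad e_j=O(\tau\varepsilon^2)+2v_j.$$

Define

$$R_j(x,s)=\lambda_j\|x-y(s)\|^2+\tau+\varepsilon/4+\sum_{i=j}^{N-1}\lambda_{i+1}e_i.$$

Since $1/\varepsilon\le\lambda_j\le e^3/\varepsilon$, we have $R_0(0,s_0)=O(\varepsilon)$ and $R_j(x,s)\ge\|x-y(s)\|+\tau$. Under the assumption on the scores,

$$\mathbb E R_{j+1}(x',s')\le R_j(x,s).\tag{3}$$

Line {07} ensures this assumption whatever nature does. By (3) and lines {03}, {06} and {09}, the quantity $W_j(s)+R_j(x,s)$ never increases during Execute(). It bounds $o$ throughout step $j$, and it bounds $q$ at the end. Hence Execute() costs at most $W_0(s_0)+O(\varepsilon)$, and so does $V$.

For the converse, we show $W_j(s)\le V(j\tau,x)+R_j(x,s)$ by backward induction. The lower bound on $R_j$ settles the case $j=N$ and the term $o(y(s))$ in {03}.

For the other term, take any plan from $(j\tau,x)$. For time $\tau$, let nature answer each action with a disturbance of least score, and let $x'$ be the resulting position. In the guide, take the action whose least score is largest. The assumption on the scores then holds for every disturbance in the guide. By induction and (3), this action satisfies

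$$\max_b\mathbb E W_{j+1}(s')\le V((j+1)\tau,x')+R_j(x,s).$$

The worst-case cost of the plan is at least $V((j+1)\tau,x')$. Taking the infimum over plans completes the induction. ∎

### 3.3 Algorithms

**General domains.** Let $h=\varepsilon^2$, and let the guide move from $y\in h\mathbb Z^d$ to $\mathrm{Round}_h(y+\tau f(y,a,b))$. Then (2) holds with $v_j=\tau^2+dh^2$. All reachable positions lie within distance $O(1)$ of the origin, so ComputeValues() takes time $O(M\varepsilon^{-2d-2})$. This is the classical bound [4].

**Few-action domains.** The previous guide needs a fine grid because it rounds the whole displacement at every step. With few actions, most of the displacement can be stored exactly, by counting how often each pair has been used. Only a small correction then has to be rounded.

Let $\theta=\varepsilon^{2/3}$ and $h=\varepsilon^{4/3}$. Group the steps into *blocks* of duration $\varepsilon$, and the blocks into *epochs* of duration $\theta$. A state consists of:

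* an anchor $u\in\theta\mathbb Z^d$ and a grid point $e\in h\mathbb Z^d$;
* counts $m_{ab}$ for the completed blocks of the current epoch;
* counts $m'_{ab}$ for the current block.

All are initially zero. The position $y$ of the state is given by

$$\bar y=e+\tau\sum_{a,b}m_{ab}f(u,a,b),\qquad y=\bar y+\tau\sum_{a,b}m'_{ab}f(\bar y,a,b).$$

A step with the pair $(a,b)$ does the following.

1. It increments $m'_{ab}$.
2. If a block ends, it replaces $e$ by
$$\mathrm{Round}_h\Big(e+\tau\sum_{a,b}m'_{ab}\big(f(\bar y,a,b)-f(u,a,b)\big)\Big),$$
adds $m'$ to $m$, and clears $m'$.
3. If an epoch also ends, it replaces $e$ by $\mathrm{Round}_h(y)$, clears $m$, and sets $u$ to a point of $\theta\mathbb Z^d$ nearest to $e$.

We check (2). Operations 2 and 3 leave the expected position unchanged. Hence $\mathbb E\Delta=\tau f(\bar y,a,b)$, and the first condition follows from $\|y-\bar y\|\le\varepsilon$.

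A block moves the position by at most $\varepsilon+O(h)$, so $\|\bar y-u\|=O(\theta)$ at all times. The correction added to $e$ in operation 2 thus has length $O(\varepsilon\theta)$. By (1), rounding it has variance $O(h\varepsilon\theta)$. Operation 3 has variance $O(h^2)$. Summing over steps, blocks and epochs gives

$$\sum_jv_j=O(\tau+h\theta+h^2/\theta)=O(\varepsilon^2).$$

There are $O(h^{-d})$ reachable points $e$. Each occurs with $O(1)$ anchors, because $\|e-u\|=O(\theta)$. The counts take at most $(N+1)^{2M}$ values. ComputeValues() therefore takes time $O(\varepsilon^{-4d/3-4M-2})$.

**Separable domains.** Here we use long time steps, as semi-Lagrangian schemes do [10], together with a classical delay argument for separated dynamics [11].

Put $\rho_i=\frac1{d+1}(\frac d{d+1})^{i-1}$, and choose $J=O(\log(1/\varepsilon))$ with $(\frac d{d+1})^J\le\varepsilon$. Let $P$ be a finite subset of the unit ball. By Carathéodory's theorem, each point of its convex hull equals $\frac1{d+1}p+\frac d{d+1}p'$ with $p\in P$ and $p'$ in the hull. Iterating shows that each point of the hull is within $\varepsilon$ of a sum $\sum_{i\le J}\rho_ip_i$ with $p_i\in P$. Conversely, each such sum is within $\varepsilon$ of the hull.

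Define a deterministic game $\Gamma$ with $1/\varepsilon$ periods. In each period, the agent makes $J$ moves for each of its inputs. In move $i$ for input $l$, it picks a value $a_l$ and adds $\varepsilon\rho_iF_l(y,a_l)$ to the position $y$. Nature then does the same with its inputs. The cost is the maximum of $o$ at all visited positions and $q$ at the last one.

A *mixture* assigns a probability distribution to each input of one player. Write $F(x,\mu)$ and $F'(x,\nu)$ for the expected sums of the agent's and nature's terms. Both in $\Gamma$ and in a real period of length $\varepsilon$, the displacement from $x$ is

$$\varepsilon F(x,\mu)+\varepsilon F'(x,\nu)+O(\varepsilon^2),$$

where $\mu$ and $\nu$ are determined by the respective players' choices. In either setting, each player can realize any mixture up to this error. We compare the two settings, writing $x_j$ for the real position and $y_j$ for the position in $\Gamma$ after $j$ periods.

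* Given a strategy for $\Gamma$, the real agent plays the mixture $\mu_j$ that the strategy chooses. It observes nature's mixture $\nu_j$ and reproduces it in $\Gamma$. Put $w_j=x_j-y_j$.
* Given a real plan, the agent in $\Gamma$ simulates it for one period against the mixture $\nu_{j-1}$ that nature used in the previous period of $\Gamma$, with $\nu_{-1}$ arbitrary. It then reproduces the mixture $\mu_j$ played by the plan. Put $w_j=x_j-y_j+\varepsilon F'(y_j,\nu_{j-1})$.

In both cases, $\|w_0\|=O(\varepsilon)$ and $\|w_{j+1}\|\le(1+O(\varepsilon))\|w_j\|+O(\varepsilon^2)$. The two trajectories stay within $O(\varepsilon)$ of each other, so the value of $\Gamma$ is $V\pm O(\varepsilon)$.

Now apply $\mathrm{Round}_h$ after every move of $\Gamma$, with $h=\varepsilon^{3/2}/\sqrt J$, and compute values backward as in {03}. If the exact and rounded games make the same move, of weight $\rho_i$, the difference $w$ of their positions satisfies

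$$\mathbb E\|w'\|^2\le(1+\varepsilon\rho_i)^2\|w\|^2+dh^2.$$

Over all $O(J/\varepsilon)$ moves, the factors have product $O(1)$ and the additive terms sum to $O(\varepsilon^2)$. A penalty $R$ built from them as in Lemma 1 therefore satisfies (3) and starts at $O(\varepsilon)$. Backward induction, with the same move in both games, bounds the absolute difference of their values by $R$. Choosing successors as in {09} gives a strategy for $\Gamma$, and hence a plan. The run time is $O(MJ\varepsilon^{-1}h^{-d})$.

We have proved the following theorem.

**Theorem 1** *The planning problem can be solved, and a plan of cost at most $V+\varepsilon$ found, in time $O(M\varepsilon^{-2d-2})$ for general domains, $O(M\varepsilon^{-3d/2-2})$ for separable domains, and $O(\varepsilon^{-4d/3-4M-2})$ for few-action domains.*

## 4 Using Minimax Planning to Solve Constraint Problems

We now make a planner search through more candidates than there are $\varepsilon$-cells in the domain. Each coordinate carries two values. The first is a position chosen by nature. The second is a *price*, namely the rate at which nature is willing to exchange displacement in that coordinate for cost. Prices are not part of the state, so they need no dimensions of their own.

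If some combination of positions and prices satisfies all constraints, nature gains steadily by trading at those prices. Otherwise, the agent can always point to a violated constraint and prevent the gain. The agent's strategy is a form of Blackwell's approachability strategy [12]. The basic trade adapts the min-max representation of Lipschitz Hamiltonians in [6].

### 4.1 Constraint Problems

Fix integers $D\ge k\ge1$ and $r\in\{1,2,3\}$. Constants in this section may depend on $D$ and $k$. Let $n$ be a positive integer, and put $\eta=n^{-r}$ and $\Lambda=D+1$.

A *constraint problem* has $D$ variables. Variable $i$ takes one of the $n^{r+1}$ values $(X_i,P_i)$ with $X_i\in\eta\mathbb Z\cap[0,1)$ and $P_i\in\frac1n\mathbb Z\cap[0,1)$. For each of the $Q=\binom Dk$ sets $I$ of $k$ variables, some assignments to $I$ are *allowed*. A *solution* is an assignment whose restriction to every $I$ is allowed.

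For $x\in\mathbb R^D$ and $\pi\in\mathbb R^k$, define

$$\delta_I(x,\pi)=\min_{(X_I,P_I)\text{ allowed}}\max\big(\|x_I-X_I\|_\infty/\eta,\ n\|\pi-P_I\|_\infty\big).$$

Let $\psi_I$ be $2-6\delta_I$ clipped to $[0,1]$. It is $(6/\eta)$-Lipschitz in $x$ and $6n$-Lipschitz in $\pi$. To evaluate it, one only needs to look up the nearest assignment. It has two further properties.

**(S)** If $(X,P)$ is a solution, $\|x-X\|_\infty\le\eta/6$ and $\|\pi-P_I\|_\infty\le1/(6n)$, then $\psi_I(x,\pi)=1$.

**(U)** If there is no solution, then for all $x,p\in\mathbb R^D$ there is a set $I$ such that $\psi_I(x,\pi)=0$ whenever $\|\pi-p_I\|_\infty\le1/(6n)$.

Property (S) is immediate. For (U), round each coordinate of $(x,p)$ to its nearest possible value. The resulting assignment is not allowed on some $I$. Then $\delta_I(x,p_I)\ge1/2$, and so $\delta_I(x,\pi)\ge1/3$.

### 4.2 Cores

A *core* is a system with coordinates $x\in\mathbb R^D$ and $z\in\mathbb R$, and possibly some registers $y$. Its velocities are $O(1)$-bounded and $O(1)$-Lipschitz. Apart from the action and disturbance, $\dot y$ depends on nothing, $\dot x$ depends only on $y$, and $\dot z$ depends only on $x$ and $y$. A core has *margin* $G\in(0,\eta/12]$ if the following hold.

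**(C1)** In every state, nature can answer every action so that $\dot x=0$ and $\dot z\ge-\eta/12$.

**(C2)** If $(X,P)$ is a solution and $\|x-X\|_\infty\le\eta/6$, nature can answer every action so that $\langle P,\dot x\rangle+\dot z\ge G$.

**(C3)** If there is no solution, then from every state with $y=0$ the agent can ensure that the changes over one time unit satisfy $\Delta z+\Lambda\|\Delta x\|\le G/2$.

In our cores, the answers in (C1) and (C2) are measurable functions of the action and the registers. Only the agent moves the registers, so these answers define legal disturbances.

**Lemma 2** *A core with margin $G$ yields a domain without obstacles, with one more coordinate and one more binary input for nature, in which approximating $V$ to within some $\varepsilon=\Theta(G)$ decides the constraint problem. The domain is separable if the core is.*

*Proof.* Let $\omega(x)$ be the $\ell_\infty$-distance from $x$ to $\eta\mathbb Z^D$. Add a clock $t$ with $\dot t=1$, and divide $[0,1]$ into $D+2$ equal slots. Let $\chi_i(t)$ be the tent function on slot $i$ with integral 1.

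* In slot $i\le D$, we set $\dot x_i=\chi_i(t)\beta$, where $\beta\in\{0,1\}$ is nature's new input.
* In slot $D+1$, we set $\dot z=-\chi_{D+1}(t)\Lambda\omega(x)$.
* In the last slot, the core runs with all velocities multiplied by $\chi_{D+2}(t)$. This is one time unit of the core after a change of time.

All other velocities are zero. Put $q=z+\Lambda\omega(x)$ and $o=-1$. In the first $D$ slots, nature can move $x$ to any point of $[0,1]^D$. The next slot ensures that $q=0$ when the core starts.

If there is no solution, (C3) and the Lipschitz property of $\omega$ give $V\le G/2$.

Suppose that $(X,P)$ is a solution. Nature moves $x$ to $X$, so the core starts with $z=0$. It then uses (C2) while $\|x-X\|_\infty<\eta/6$. During this time, $\omega(x)=\|x-X\|_\infty$ and $\langle P,x-X\rangle\le D\omega(x)$. After core time $s$, therefore,

$$q\ge z+\langle P,x-X\rangle+\omega(x)\ge Gs+\omega(x).$$

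If the distance never reaches $\eta/6$, the final cost is at least $G$. If it does, nature switches to (C1), and the final cost is at least $\eta/6-\eta/12\ge G$. Hence $V\ge G$.

It remains to normalize the domain. Use the coordinates $(t/2,\ \zeta y,\ \zeta^2x,\ \zeta^3z)$ and the terminal cost $\zeta^4q$, for a small constant $\zeta>0$. Each velocity depends only on coordinates earlier in this list. All Lipschitz constants thus become $O(\zeta)$, and the speed becomes $1/2+O(\zeta)$. Accuracy $\varepsilon=\zeta^4G/5$ separates the two cases. ∎

To verify (C3), we use the potential

$$\Phi=\Delta z+\varphi(\Delta x),\qquad\varphi(\xi)=\sqrt{\Lambda^2\|\xi\|^2+(G/8)^2}.$$

It starts at $G/8$ and is at least $\Delta z+\Lambda\|\Delta x\|$. Its derivative is $\langle p,\dot x\rangle+\dot z$, where $p=\nabla\varphi(\Delta x)$. This gradient has norm at most $\Lambda$ and is $(8\Lambda^2/G)$-Lipschitz. In particular, the following condition implies (C3).

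**(C3′)** If there is no solution, then for every state and every $p$ with $\|p\|\le\Lambda$, some action ensures $\langle p,\dot x\rangle+\dot z\le G/8$ against all disturbances.

Indeed, an agent that reselects this action at sufficiently short intervals keeps $\dot\Phi\le G/4$.

### 4.3 Three Cores

Let $\Pi$ be the set of multiples of $1/(Kn)$ in $[-\Lambda,\Lambda]$, where $K$ is a sufficiently large integer constant. For $b\in\mathbb R^k$, let $b^I\in\mathbb R^D$ have the entries of $b$ in the coordinates $I$ and zeros elsewhere.

**General core ($r=1$).** An action is a pair $(I,\pi)$ with $\pi\in\Pi^k$. A disturbance $b$ is either zero or one of the $2k$ signed coordinate vectors of $\mathbb R^k$. The velocity $(\dot x,\dot z)$ is the *trade*

$$T(x,I,\pi,b)=\Big(b^I,\ \frac{\psi_I(x,\pi)}{12n}-\langle\pi,b\rangle\Big).$$

For every $p$, it satisfies

$$\langle p,\dot x\rangle+\dot z=\langle p_I-\pi,b\rangle+\frac{\psi_I(x,\pi)}{12n}.\tag{4}$$

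The velocity is $O(1)$-Lipschitz in $x$ because $\eta=1/n$. We claim margin $G=1/(12n)$.

The answer $b=0$ gives (C1). For (C2), if $\|P_I-\pi\|_\infty\le1/(6n)$, then $b=0$ works by (S). Otherwise, some signed coordinate vector makes the first term of (4) exceed $1/(6n)$. For (C3′), take $I$ from (U) and $\pi$ nearest to $p_I$. Then (4) is at most $1/(2Kn)\le G/8$.

**Separable core ($r=2$).** Put $G=1/(72Qn^2)$. For each $I$, the agent has an input $\pi_I\in\Pi^k$ and nature has an input $\pi'_I\in\Pi^k$. The velocities are

$$\dot x=\sum_I(\pi'_I-\pi_I)^I,\qquad \dot z=\sum_I\Big(\tfrac12\|\pi_I\|^2-\tfrac12\|\pi'_I\|^2+G\psi_I(x,\pi'_I)\Big)-(Q-1)G.$$

They are separable, and they are $O(1)$-Lipschitz because $G=O(\eta)$. Completing squares gives

$$\langle p,\dot x\rangle+\dot z=\sum_I\tfrac12\|p_I-\pi_I\|^2+\sum_I\Big(G\psi_I(x,\pi'_I)-\tfrac12\|p_I-\pi'_I\|^2\Big)-(Q-1)G.\tag{5}$$

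The answer $\pi'_I=\pi_I$ gives (C1), since $QG\le\eta/12$. The answer $\pi'_I=P_I$ gives (C2), by (S) and (5).

For (C3′), take every $\pi_I$ nearest to $p_I$. The first sum in (5) is then at most $Qk/(8K^2n^2)\le G/8$. Each term of the second sum is at most $G$. For the set $I$ from (U), the term is at most zero, because $\psi_I(x,\pi'_I)>0$ implies $\frac12\|p_I-\pi'_I\|^2\ge1/(72n^2)\ge G$. Hence (5) is at most $G/8$.

**Few-action core ($r=3$).** The agent can no longer name $(I,\pi)$ with one action. Instead, it steers registers to these values. Put $\sigma=c/n^2$ for a small constant $c\in(0,1]$, and put $G=\sigma/(12n)$.

There are $k+2$ registers. The agent's $2k+5$ actions set $\dot y$ to zero or to a signed coordinate vector. We read $y/\sigma$ as a triple $(\iota,\pi,g)$, where $\pi$ is clipped to $[-\Lambda,\Lambda]^k$ and the *gate* $g$ is clipped to $[0,1]$.

Number the sets as $I_1,\dots,I_Q$, and let $j\in\{1,\dots,Q\}$ be nearest to $\iota$. Put $w=g\cdot\max(0,1-2|\iota-j|)$. Nature has the $2k+1$ disturbances of the general core, and

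$$(\dot x,\dot z)=\sigma w\,T(x,I_j,\pi,b)+(1-w)(0,G).$$

This velocity does not depend on the action, so the core is also separable. It is $\sigma$ times an $O(1)$-Lipschitz function of $y/\sigma$, since $w$ vanishes wherever $j$ changes. Its Lipschitz constant in $x$ is $O(\sigma/(n\eta))=O(1)$. The answers used in the general core give (C1) and (C2) for all register values.

For (C3), let $C_0=Q+2k\Lambda+2$. The agent repeats the following round, starting with $g=0$, where $x$ stands still.

1. It computes $p=\nabla\varphi(\Delta x)$ and takes the set $I_j$ from (U).
2. It steers the registers to $\iota=j$ and $\pi=p_{I_j}$.
3. It raises $g$ to 1, waits for time $8C_0\sigma$, and lowers $g$ to 0.

In each round, $w<1$ holds for time at most $C_0\sigma$. At most $1/(8C_0\sigma)+1$ rounds begin within one time unit. For small $c$, the total time with $w<1$ is therefore at most $1/8+C_0\sigma\le1/4$. So the term $(1-w)(0,G)$ adds at most $G/4$ to $\Phi$.

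When the gate starts to open, the right-hand side of (4) is zero for every $b$. Before the gate closes again, $x$ moves by at most $10C_0\sigma^2$. By the Lipschitz bounds on $\nabla\varphi$ and $\psi_{I_j}$, the trade contributes at most

$$\sigma\Big(\frac{8\Lambda^2}{G}+\frac1{2n\eta}\Big)\cdot10C_0\sigma^2=O(c^2n^{-3})=O(c)\,G$$

to $\dot\Phi$, with hidden constants independent of $c$. For small $c$, this is at most $G/8$. Thus $\Phi$ ends at no more than $G/8+G/4+G/8=G/2$, which proves (C3).

In all three cores, $G=\Theta(n^{-r})$. Lemma 2 now gives the following unconditional reduction.

**Theorem 2** *Fix $D\ge k$ and $r\in\{1,2,3\}$. A constraint problem with $D$ variables, $n^{r+1}$ values per variable and constraints on $k$ variables reduces to one planning problem without obstacles, with $\varepsilon=\Theta(n^{-r})$. The domain is:*

* *for $r=1$, general, with $d=D+2$ and size $O(n^k)$;*
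* *for $r=2$, separable, with $d=D+2$ and size $O(n^k)$;*
* *for $r=3$, separable, with $d=D+k+4$, and with $2k+5$ actions and $4k+2$ disturbances.*

*Evaluating its functions takes $O(1)$ arithmetic operations and constraint look-ups.*

SETH states that for every $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $m$ variables cannot be decided in time $O(2^{(1-\gamma)m})$ [5]. For randomized planners, we use the randomized form of the hypothesis.

**Theorem 3** *Assume SETH. Let $\alpha$ be $2$ for general domains, $3/2$ for separable domains and $4/3$ for few-action domains. For every $\gamma\in(0,1)$, every $C\ge0$ and all sufficiently large $d$, no algorithm solves the planning problem for the class in time $O(M^C\varepsilon^{-(\alpha-\gamma)d})$. In the few-action case, this holds already for a value of $M$ that depends only on $\gamma$.*

*Proof.* Write $\alpha=1+1/r$. Choose $k$ such that $k$-SAT has no algorithm with run time $O(2^{(1-\gamma/5)m})$. Given $d$, choose $D$ as in Theorem 2.

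For a formula with $m$ variables, let $n=2^{\lceil m/((r+1)D)\rceil}$. Split the Boolean variables into $D$ groups of at most $(r+1)\log_2n$ each, and encode each group by one variable of a constraint problem. Every clause meets at most $k$ groups. Allow an assignment to $I$ if it satisfies all clauses contained in those groups. A look-up then takes time polynomial in $m$, and a solution exists exactly if the formula is satisfiable.

By Theorem 2, the assumed planner decides satisfiability in time $n^E\,\mathrm{poly}(m)$, where

$$E=Ck+(r+1-r\gamma)d\le(1-\gamma/2)(r+1)D+Ck+4(k+4).$$

For large $d$, we have $E\le(1-\gamma/4)(r+1)D$. Since $n^{(r+1)D}=O(2^m)$, the run time is $2^{(1-\gamma/4)m}\mathrm{poly}(m)$. This contradicts the choice of $k$. ∎

## 5 Results and Comparison

The table collects the bounds. The last column assumes SETH and holds for each $\gamma>0$ in sufficiently high dimension.

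| Domains | Cell width used | Sufficient time | Unattainable time |
|---|---|---|---|
| General | $\varepsilon^2$ | $O(M\varepsilon^{-2d-2})$ | $O(M^C\varepsilon^{-(2-\gamma)d})$ |
| Separable | $\varepsilon^{3/2}$, up to a logarithm | $O(M\varepsilon^{-3d/2-2})$ | $O(M^C\varepsilon^{-(3/2-\gamma)d})$ |
| Few-action | $\varepsilon^{4/3}$ | $O(\varepsilon^{-4d/3-4M-2})$ | $O(\varepsilon^{-(4/3-\gamma)d})$, for some $M=M(\gamma)$ |

The lower bounds place no restriction on how a planner represents the domain. They therefore cover dynamic discretizations, heuristic and incremental search, and high-order numerical schemes.

The difficulty lies in the search rather than in learning the dynamics. Condition (2) still holds if the general guide reads $f$ at the nearest point of $\varepsilon\mathbb Z^d$. Reading $q$ and $o$ there changes its values by only $O(\varepsilon)$. Thus $O(M\varepsilon^{-d})$ samples determine the answer in every class, and counting samples cannot prove Theorem 3. This differs from the tight bounds of Chow and Tsitsiklis for discrete-time stochastic control [13], which do count samples.

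The closest hardness results known to us do not determine exponents. Reif and Tate [14] show that a three-dimensional pursuit game is hard for exponential time. Mannor and Tsitsiklis [15] show that deciding approachability is NP-hard when the dimension is part of the input. On the algorithmic side, Akian, Gaubert and Liu [16] lower the exponent for minimum-time problems by using nested grids, under regularity assumptions. Rieger and Wawryk [17] study nonuniform discretizations for reachable sets. Neither setting has an adversary, so these results are consistent with ours.

Our bounds leave several cases open. They identify the coefficient of $d$ but not the exact exponent in a low dimension, such as the two-dimensional terrains of [2]. They do not determine the coefficient when the number of actions grows with $d$ but not with $1/\varepsilon$, or when the dynamics are smoother than Lipschitz. Finally, the lower bounds do not apply to deterministic dynamics, where the nondeterminism seen by the parti-game algorithm comes only from its cells.
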